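# A SHORT CONVERGENCE PROOF FOR A PROJECTION-TYPE ALTERNATING DIRECTION METHOD FOR MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract* We give a short, self-contained proof that Sun's projection-type alternating direction method converges globally for solvable variational inequality problems with a monotone, Lipschitz continuous mapping $f$ on $R^n$. The method and its parameter range are unchanged. Splitting the search direction into two terms gives the descent estimate from a single projection inequality. Convergence then follows without any estimate of the step-sizes. The same proof covers continuous monotone mappings that satisfy only a one-sided Lipschitz condition.

**Keywords**: Optimization, variational inequality problems, alternating direction method, Fejér monotonicity, global convergence

## 1. Introduction

Let $X\subseteq R^n$ and $Y\subseteq R^m$ be nonempty closed convex sets, and let $f:R^n\to R^n$, $A\in R^{m\times n}$ and $b\in R^m$ be given. The problem VI$(F,\Omega)$ asks for a point $u^*\in\Omega$ with

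$$(u-u^*)^\top F(u^*)\ge 0\quad\forall u\in\Omega, \tag{1.1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad \Omega=X\times Y.$$

This is the multiplier form of a linearly constrained variational inequality. Adding a slack variable $z$ gives the problem VI$(Q,W)$, which asks for $w^*\in W$ with

$$(w-w^*)^\top Q(w^*)\ge 0\quad\forall w\in W, \tag{1.2}$$

where

$$w=\begin{pmatrix}x\\y\\z\end{pmatrix},\qquad Q(w)=\begin{pmatrix}f(x)-A^\top y\\z\\Ax-z-b\end{pmatrix},\qquad W=\Omega\times R^m.$$

Since $z$ is free, (1.2) forces the last block of $Q(w^*)$ to vanish, and in that case $Q(w^*)=(F(u^*),0)$. The solution set of (1.2) is therefore

$$W^*=\{(u^*,z^*)\mid u^*\text{ solves (1.1)},\ z^*=Ax^*-b\}. \tag{1.3}$$

Following work of Wang and Liao [1] and Han [2,3], Sun [4] proposed a method for (1.2) that uses one linear equation and three projections per iteration. The main result [4, Theorem 2.3] says that the iterates converge to a solution if $f$ is monotone and Lipschitz continuous, $W^*\ne\emptyset$, and the parameters satisfy (2.3) below. The proof there has three stages. It assembles a descent estimate from inequalities for the individual blocks. It then estimates each block of the search direction to bound the step-sizes from below. Finally, it identifies one cluster point as a solution and excludes a second.

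We know of no other proof of this theorem, but there are general analyses of methods that separate the iterate from the solution set by a hyperplane. See Solodov and Svaiter [5], Konnov [6], He and coauthors [7,8], Giselsson [9] and Combettes [10]. The slack variable is an obstacle to applying them directly, because $Q$ is not monotone and Sun's direction can make an obtuse angle with the residual (Remark 2.2).

We keep the usual plan of a descent estimate followed by Fejér monotonicity, and simplify it in two ways. First, we split one term off the search direction. The rest is the direction of an inexact proximal step for the monotone mapping $F$, so one projection inequality replaces the blockwise computation. Second, we remove the step-size analysis, which also has a counterpart in the general theory [9, Proposition 7]. Continuity of the search direction is enough.

The tools are classical. The inexact proximal viewpoint comes from [5,8], and the limit argument is the one for Polyak's subgradient step [11]. The slack identity and the use of $2st\le s^2+t^2$ in the proof of Theorem 2.1 correspond to (2.18) and (2.19) of [4]. Our contribution is the splitting (2.9) and the observation that Sun's theorem needs no step-size bound. No result of these papers is assumed.

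Section 2 contains the method and the complete proof. Section 3 gives two examples about the hypotheses, and Section 4 concludes.

## 2. Algorithm and Convergence

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$(P_C[q]-p)^\top(q-P_C[q])\ge0\qquad\text{for all } q \text{ and all } p\in C. \tag{2.1}$$

**Assumption 2.1.** The set $W^*$ is nonempty, $f$ is continuous on $X$, and for some $L>0$,

$$0\le(x-x')^\top(f(x)-f(x'))\le L\|x-x'\|^2\qquad\forall x,x'\in X. \tag{2.2}$$

Every monotone $L$-Lipschitz mapping satisfies (2.2), so the setting of [4] is included. The mapping $F$ is monotone on $\Omega$, because the terms containing $A$ cancel in $(u-u')^\top(F(u)-F(u'))$.

The parameters of the method satisfy

$$0<\sigma<1,\qquad\beta>0,\qquad \beta\max\Big\{1,\ L+\frac{\|A\|^2}{2},\ \frac1{2\sigma^2}\Big\}\le\tau<1. \tag{2.3}$$

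This is exactly the range in [4], where $\tau$ is specified at the end of the proof of Theorem 2.1. Put $c=\sigma/(1-\sigma)$. For $w=(x,y,z)\in W$, define the predictor $\bar w=(\bar x,\bar y,\bar z)$ and the direction $g(w)$ by

$$\sigma(Ax-\bar z-b)=z-\bar z, \tag{2.4}$$

$$\bar y=P_Y[y-\beta\bar z],\qquad \bar x=P_X[x-\beta(f(x)-A^\top\bar y)], \tag{2.5}$$

$$g(w)=\begin{pmatrix}x-\bar x+\beta(f(\bar x)-f(x))+c^2A^\top(Ax-z-b)\\ y-\bar y+\beta(A\bar x-\bar z-b)\\ -c^2(Ax-z-b)\end{pmatrix}. \tag{2.6}$$

We write $\bar u=(\bar x,\bar y)$ and call $d(w)=w-\bar w=(d_x,d_y,d_z)$ the residual.

**Algorithm 2.1** (Sun [4])

**Step 0.** Take $w^0\in W$, a tolerance $\varepsilon\ge0$ and parameters satisfying (2.3). Let $k=0$.

**Step 1.** Stop if $\|d(w^k)\|^2\le\varepsilon$.

**Step 2.** Compute

$$\alpha_k=(1-\tau)\frac{\|d(w^k)\|^2}{\|g(w^k)\|^2},\qquad w^{k+1}=P_W[w^k-\alpha_kg(w^k)].$$

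Increase $k$ by one and return to Step 1.

Solving (2.4) gives

$$d_z=c(Ax-z-b). \tag{2.7}$$

Hence $d$ and $g$ are continuous on $W$, being compositions of continuous mappings.

**Lemma 2.1.** If $w\in W$ and $d(w)=0$, then $w\in W^*$.

**Proof.** By (2.7), $z=Ax-b$, so (2.5) reads $u=P_\Omega[u-\beta F(u)]$. By (2.1), $u$ solves (1.1), and (1.3) applies. Q.E.D.

**Theorem 2.1.** Under Assumption 2.1 and (2.3),

$$(w-w^*)^\top g(w)\ge(1-\tau)\|d(w)\|^2\qquad\forall w\in W,\ \forall w^*\in W^*. \tag{2.8}$$

**Proof.** Put

$$e=\begin{pmatrix}f(x)-f(\bar x)\\ \bar z+b-A\bar x\end{pmatrix},\qquad v=u-\bar u-\beta e.$$

With (2.7), the definitions (2.5) and (2.6) become

$$\bar u=P_\Omega[u-\beta e-\beta F(\bar u)],\qquad g(w)=\begin{pmatrix}v\\0\end{pmatrix}+c\begin{pmatrix}A^\top d_z\\0\\-d_z\end{pmatrix}. \tag{2.9}$$

Applying in turn (2.1), the monotonicity of $F$ and (1.1), we get

$$(\bar u-u^*)^\top v\ \ge\ \beta(\bar u-u^*)^\top F(\bar u)\ \ge\ \beta(\bar u-u^*)^\top F(u^*)\ \ge\ 0.$$

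Since $Ax^*-z^*=b$, the inner product of $w-w^*$ with the last term of (2.9) is $c(Ax-z-b)^\top d_z=\|d_z\|^2$. Therefore

$$(w-w^*)^\top g(w)\ \ge\ (u-\bar u)^\top v+\|d_z\|^2\ =\ \|d(w)\|^2-\beta(u-\bar u)^\top e.$$

By (2.4), the second block of $e$ equals $Ad_x-d_z/\sigma$. So (2.2), the inequality $2st\le s^2+t^2$ and (2.3) give

$$\begin{aligned}(u-\bar u)^\top e&=d_x^\top(f(x)-f(\bar x))+d_y^\top Ad_x-d_y^\top d_z/\sigma\\ &\le\Big(L+\frac{\|A\|^2}2\Big)\|d_x\|^2+\|d_y\|^2+\frac{\|d_z\|^2}{2\sigma^2}\ \le\ \frac\tau\beta\|d(w)\|^2.\end{aligned}$$

This proves (2.8). Q.E.D.

In particular, $g(w)\ne0$ whenever $d(w)\ne0$, so Step 2 is well defined. We can now prove the main theorem.

**Theorem 2.2.** Suppose that Assumption 2.1 and (2.3) hold and that Algorithm 2.1 generates an infinite sequence $\{w^k\}$. Then $d(w^k)\to0$, and $\{w^k\}$ converges to a point of $W^*$.

**Proof.** For every $w^*\in W^*$, the nonexpansiveness of $P_W$, (2.8) and the definition of $\alpha_k$ give

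$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*-\alpha_kg(w^k)\|^2\le\|w^k-w^*\|^2-\frac{(1-\tau)^2\|d(w^k)\|^4}{\|g(w^k)\|^2}. \tag{2.10}$$

Thus the iterates stay in a compact subset of $W$, on which the continuous mapping $g$ is bounded. The fractions in (2.10) have a finite sum, so $d(w^k)\to0$.

Let $\hat w$ be a cluster point of $\{w^k\}$. Then $d(\hat w)=0$ by continuity, so $\hat w\in W^*$ by Lemma 2.1. By (2.10) with $w^*=\hat w$, the sequence $\|w^k-\hat w\|$ is nonincreasing. It has a subsequence tending to zero, so $w^k\to\hat w$. Q.E.D.

Consequently, if $\varepsilon>0$, the method stops after finitely many iterations. If $\varepsilon=0$, it either stops at a solution or converges to one. This completes the proof of [4, Theorem 2.3], and nothing below is needed for it.

**Remark 2.1.** The auxiliary conclusions of [4] are also easily recovered. Taking $w=w^*$ in (2.8) gives the converse of Lemma 2.1, and Theorem 2.2 shows that the iterates and predictors are bounded. If $f$ is $L$-Lipschitz, then $\|e\|\le(L+\|A\|+1/\sigma)\|d(w)\|$. By (2.9), $\|g(w)\|\le K\|d(w)\|$ with

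$$K=1+\beta(L+\|A\|+1/\sigma)+c(\|A\|+1),$$

so in that case $\alpha_k\ge(1-\tau)/K^2$.

**Remark 2.2.** If $X$ and $Y$ are single points, then $d(w)^\top g(w)=-c\|d_z\|^2$, which is negative at every $w\in W\setminus W^*$. So $g(w)$ cannot in general be written as $M(w)-M(\bar w)$ with $M$ monotone, which is the form used in [9]. This is why the last term of (2.9) is treated separately.

## 3. Examples

In both examples $X=R^n$, $Y=R$, $A=0$, $b=0$, $\varepsilon=0$ and $y^0=z^0=0$. The variables $y$ and $z$ then stay zero, and the iteration is

$$\bar x^k=x^k-\beta f(x^k),\qquad \alpha_k=(1-\tau)\frac{\|f(x^k)\|^2}{\|f(\bar x^k)\|^2},\qquad x^{k+1}=x^k-\alpha_k\beta f(\bar x^k).$$

**Example 3.1.** The condition on $\tau$ in (2.3) appears in [4] only inside a proof, but it cannot be replaced by $\tau\in(0,1)$. Take $n=1$, $f(x)=x$, $L=1$, $\sigma=3/4$ and $\beta=9/10$, so that (2.3) requires $\tau\ge9/10$. With $\tau=1/2$ we obtain $\alpha_k=50$ and $x^{k+1}=-\frac72x^k$. The iterates diverge for every $x^0\ne0$.

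**Example 3.2.** Under Assumption 2.1 the step-sizes can tend to zero, so a lower bound on them is not implicit in our proof. Identify $R^2$ with the complex plane, and let

$$f(x)=(1+i\ln\|x\|)\,x\quad(x\ne0),\qquad f(0)=0.$$

This mapping is continuous, vanishes only at $0$, and is not Lipschitz near $0$. For $x\ne0$, its real Jacobian satisfies

$$h^\top f'(x)h=\|h\|^2+\frac{(h^\top x)\,(h^\top(ix))}{\|x\|^2}\in\Big[\tfrac12\|h\|^2,\ \tfrac32\|h\|^2\Big].$$

Integrating along segments that avoid $0$ and using continuity, we obtain (2.2) with $L=3/2$.

Fix parameters satisfying (2.3) and put $\ell=-\ln\|x\|$. As $x\to0$,

$$\|f(x)\|\sim\ell\|x\|,\qquad\|\bar x\|\sim\beta\ell\|x\|,\qquad\|f(\bar x)\|\sim\beta\ell^2\|x\|.$$

Hence the step-size at $x$ is asymptotic to $(1-\tau)/(\beta\ell)^2$. The length of the step is asymptotic to $(1-\tau)\|x\|$, so it is less than $\|x\|$ for small $x\ne0$. By (2.10), $\|x^k\|$ is nonincreasing. A run from a sufficiently small $x^0\ne0$ therefore never reaches $0$ and never stops. Theorem 2.2 gives $x^k\to0$, and so $\alpha_k\to0$.

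## 4. Conclusion

For a solvable problem with monotone, Lipschitz continuous $f$, the global convergence of Sun's method over the whole parameter range (2.3) follows from the splitting (2.9) and the Fejér inequality (2.10). The proof uses no estimate of the step-sizes. As a result, Lipschitz continuity can be weakened to continuity together with the one-sided bound in (2.2).
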